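# A Tight Memory Threshold and a Bandwidth Lower Bound for Stall-Free GPU-CPU Offloading on Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving activations to the CPU reduces the GPU memory needed to train a neural network, and costs no time when all transfers are hidden behind computation. Beaumont, Eyraud-Dubois and Shilova showed that scheduling these transfers on a chain is strongly NP-hard. We ask how much extra hardware a polynomial-time scheduler needs in their model to match a schedule that never stalls.

For memory, the answer is exactly a factor of 2, unless P = NP. More precisely, if no activation exceeds a fraction α of the minimum memory needed to run the chain, the threshold is 1+α. Rounding their fractional relaxation attains it. Any smaller constant is NP-hard to achieve, even when a computation of length $U$ may stall for almost $U^{1-\delta}$, for any fixed $\delta>0$.

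For bandwidth, with the memory left unchanged, every constant factor below 2 is NP-hard as well. We match this bound with a factor 2+ε under two restrictions that our hard instances satisfy: activation sizes occupy a bounded number of dyadic ranges, and the schedule to be matched performs all its offloads before its prefetches.

## 1 Introduction

During the training of a Deep Neural Network, each activation produced by the forward phase is read again by the backward phase. In between, it can be stored on the CPU. If the link is fast enough and the transfers are well planned, the GPU never waits. We call such a schedule *stall-free*. Hiding transfers in this way is the goal of many offloading systems [2, 3, 4].

Beaumont, Eyraud-Dubois and Shilova [1] formalized the scheduling problem for chains. They proved it strongly NP-complete, solved two relaxations, and turned the solutions into heuristics. This leaves open how well any efficient algorithm can do. Their hardness result is compatible, for instance, with an algorithm that matches the optimal makespan using 1% more memory.

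We rule out such an algorithm and determine the exact limit. Let $x_{\max}$ be the size of the largest activation. A simple rounding of the fractional relaxation of [1] meets any achievable deadline with $x_{\max}$ additional memory. Our main result implies that $(1-\varepsilon)x_{\max}$ does not suffice in polynomial time, unless P = NP. The best approximation ratio for memory is thus 2 on general chains, and 3/2 when each gradient has the size of its activation. The rounded schedule just offloads the first activations in order, so no efficient method of selecting or reordering transfers has a better constant ratio.

We then keep the memory fixed and speed up the link. It is NP-hard to match a stall-free schedule even with $2-\varepsilon$ times its bandwidth. Conversely, a factor $2+\varepsilon$ suffices in polynomial time when activation sizes occupy a bounded number of dyadic ranges and the reference schedule finishes offloading before it starts prefetching.

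Section 2 reviews earlier work and Section 3 sets up the model. Memory is treated in Section 4 and bandwidth in Section 5. Section 6 lists the remaining questions.

## 2 Related Work

### 2.1 Activation offloading

Offloading was popularized by vDNN [2]. The closest work to ours is [1], from which we take the model, the fractional relaxation, and the idea of offloading a prefix of the chain in order. Its reduction from 3-Partition gives no constant gap for memory. With $n$ triples, the largest activation is a $1/n$ fraction of the memory, so Theorem 2 below handles these instances within a factor $1+1/n$.

The same authors later combined offloading with rematerialization [5]. Recent planners such as SlackSwap [3] and StayPut [4] heuristically select as much traffic as the link can hide. We know of no earlier constant-factor inapproximability result for the memory or the bandwidth in the model of [1].

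### 2.2 Scheduling with storage and demands

Kumar, Eyraud-Dubois and Krishnamoorthy [6] prove that ordering the transfers of independent tasks under a memory limit is NP-complete. Following Papadimitriou and Kanellakis [7], they cut time into slots that encode 3-Partition, using tasks too large to share the memory. We use this device too. Our new step makes tiny losses accumulate into a whole activation, although the scheduler may carry leftover items from one copy of the instance to the next.

Kellerer, Tautenhahn and Woeginger [8] use short jobs as barriers to prove that non-preemptive flow time is hard to approximate. The separators of Section 5.1 play a similar role. The one-way problem of Section 5.2 is a variant of scheduling inventory-releasing jobs against cumulative demands, for which feasibility is strongly NP-hard in general [9, 10]. Speed augmentation is due to Kalyanasundaram and Pruhs [11], and Bansal et al. [12] apply it to offline non-preemptive scheduling. In our setting, the scheduler must also choose one set of jobs that serves both transfer directions.

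## 3 Model and Preliminaries

### 3.1 Computation Model

A chain consists of the operations $F_0,\dots,F_L,B_L,\dots,B_0$, executed in this order. Operations $F_i$ and $B_i$ form *layer* $i$. Operation $o$ has duration $u_o\ge0$ and runs during $[s_o,e_o]$. Activations $x_i$ and gradients $y_i$, for $0\le i\le L+1$, have nonnegative sizes. With $X_i=\sum_{j<i}|x_j|$ and temporary memory $\mathrm{ex}_i^F,\mathrm{ex}_i^B$, the memory needed without offloading is

$$m_{F_i}=\mathrm{ex}_i^F+X_{i+2},\qquad m_{B_i}=\mathrm{ex}_i^B+|y_i|+|y_{i+1}|+X_{i+2}.$$

Activation $x_i$ is *released* at time $r_i=e_{F_{i-1}}$, with $r_0=0$. Transfers obey the following rules.

- (A) An activation $x_i$ of positive size, $i\le L$, may be offloaded once, starting no earlier than $r_i$. It is then prefetched once, ending no later than $s_{B_i}$.
- (B) With bandwidth $B$, each transfer of $x_i$ takes time $|x_i|/B$ and cannot be interrupted.
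- (C) Transfers may overlap computations, but not each other.
- (D) An activation is *away* from the end of its offload to the start of its prefetch, both instants included.

A schedule *uses memory at most* $M$ if, for every operation $o$ of layer $i$ and every $t\in[s_o,e_o]$,

$$m_o-\sum_{j<i,\ x_j\text{ away at }t}|x_j|\ \le\ M. \tag{1}$$

**Problem 1** (Offloading [1]). Given a chain and numbers $M,B,T$, is there a schedule with memory $M$, bandwidth $B$ and makespan at most $T$?

Let $U=\sum_o u_o$. The *idle time* of a schedule is its makespan minus $U$, and the schedule is *stall-free* if this is zero. It is *two-phase* if all offloads precede all prefetches, as in the dynamic program of [1, Section 5.2.2].

Imposing the memory limit during pauses between operations would not affect our results. The lower bounds use only (1), and every schedule we construct is two-phase. In such a schedule, the total size away first increases and then decreases, so its minimum over a pause is attained at an endpoint. Since a pause holds no more data than either adjacent operation, the limit holds there too.

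### 3.2 Preliminary observations

Let $x_{\max}=\max_i|x_i|$ and

$$M_{\min}=\max_i\big(\max(m_{F_i},m_{B_i})-X_i\big).$$

By (1), every schedule needs memory at least $M_{\min}$. We call a chain *α-bounded* if $x_{\max}\le\alpha M_{\min}$. Every chain is 1-bounded. A chain with $|y_i|=|x_i|$ for all $i$ is $\frac12$-bounded.

Like the reductions of [1], ours use zero sizes and durations. We build chains by concatenating two kinds of blocks, each with input and output of size zero.

- $\mathrm{Emit}(p)$ has two layers of zero duration, with an activation of size $p$ between them. We call this activation an *item*.
- $\mathrm{Wait}(u,u')$ has one layer, with forward duration $u$ and backward duration $u'$.

Gradients and temporary memory are zero unless stated otherwise.

## 4 Extra Memory

### 4.1 Complexity

**Theorem 1.** *Fix rationals $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Given an α-bounded chain and a number $M$, with bandwidth 1, it is NP-hard to distinguish the following cases.*

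1. *There is a stall-free two-phase schedule with memory $M$.*
2. *Every schedule with memory $(1+\alpha-\varepsilon)M$ has idle time at least $U^{1-\delta}$.*

*This holds with polynomially bounded integer data. For $\alpha=1$ it holds without temporary memory. For $\alpha\le\frac12$ it holds with $|y_i|=|x_i|$ for all $i$.*

A negative 3-Partition instance forces the link to waste one unit of time, which leaves one unit of data on the GPU. Plain repetition does not amplify this loss, because leftover items can help to fill later slots. We therefore cycle through many versions of the instance with decreasing sizes. Leftovers from the current cycle are too large to fill a slot exactly, and the memory cannot hold enough older leftovers to help with every version.

*Proof.* We reduce from 3-Partition [13]. The input consists of integers $0<w_1,\dots,w_{3n}<V$ of sum $nV$, with $V$ polynomially bounded in $n$. The question is whether they can be split into $n$ triples of sum $V$.

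**Construction.** Set

$$R=\lceil 9n/\varepsilon\rceil,\qquad K=3RV,\qquad P=RK,\qquad E=\lceil(1/\alpha-1)P\rceil,$$

$$M=E+P+4nK,\qquad A=9PRn,\qquad C=(10A)^{\lceil1/\delta\rceil}.$$

The chain has $C$ *cycles*. Each cycle has $R$ *rounds*, and each round has $n$ *frames*. Round $r$ of a cycle has $3n$ *small* items and a *gap* $G(r)$. The item sizes and the gap are

$$K+(R-r)V+w_i\in\left(K,\tfrac43K\right),\qquad G(r)=3K+3(R-r)V+V\in(3K,4K).$$

The small items of the round have total size $nG(r)$. Number all frames $h=1,\dots,H$, where $H=CRn$, and write $G_h$ for the gap of the round containing frame $h$.

Let $\mathrm{Item}(p)$ denote $\mathrm{Emit}(p)$ followed by $\mathrm{Wait}(0,p)$. Frame $h$ is

$$\mathrm{Item}(P),\quad \mathrm{Wait}(P,0),\quad \mathrm{Item}(P),\quad \mathrm{Wait}(P+G_h,0).$$

We call its two *large* items *leading* and *trailing*. In the first frame of each round, we insert the small items of that round, as Item blocks, just before $\mathrm{Wait}(P,0)$. The chain ends with a truncated frame $H+1$, consisting of $\mathrm{Item}(P),\mathrm{Wait}(P,0),\mathrm{Item}(P)$.

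Every forward operation has temporary memory $E$, which is zero if $\alpha=1$. If $\alpha\le\frac12$, then $E\ge P$ and we set $|y_i|=|x_i|$. In all cases $M_{\min}=E+P$ and $x_{\max}=P$, so the chain is α-bounded. Its length and all its numbers are polynomial in $n$.

**Positive instances.** Run the operations without pauses. In each frame $h\le H$, offload the leading item during $\mathrm{Wait}(P,0)$. During $\mathrm{Wait}(P+G_h,0)$, offload the trailing item and one triple of the round, of total size $G_h$. In frame $H+1$, offload only the leading item. Every forward operation then holds at most one large item and the small items of one round, so it uses memory at most $M$.

Prefetch each offloaded item during the backward operation of its own $\mathrm{Wait}(0,p)$ block. A backward operation holds at most one item and, if $\alpha\le\frac12$, its gradient. It thus uses memory at most $E+P$. This gives case 1.

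**Negative instances.** We have $\alpha(E+P)<P+1$ and $\varepsilon P\ge9nK$, hence

$$(1+\alpha-\varepsilon)M<(E+P)+(P+1)-\varepsilon P+8nK\le E+2P.$$

Consider any schedule with memory less than $E+2P$, and let $Z$ be its idle time. Applying (1) to the operation that produces a large item gives:

(∗) *When a large item is released, the earlier items that are not away have total size less than $P$. In particular, all earlier large items are away.*

Let $\lambda_h$ and $\tau_h$ be the release times of the leading and trailing items of frame $h$. Let $z_h$ be the idle time in $[\lambda_h,\lambda_{h+1}]$, and $z_{H+1}$ the idle time in $[\lambda_{H+1},\tau_{H+1}]$. Let $\sigma_h$ be the start of the offload of the leading item of frame $h$. By (∗),

$$\lambda_h\le\sigma_h\le\tau_h-P\le\lambda_h+z_h. \tag{2}$$

For $h\le H$, say that a small item is *served in frame $h$* if its offload starts in $[\sigma_h,\sigma_{h+1})$. This offload ends by $\sigma_{h+1}$, when another transfer starts. Let $v_h$ be the total size of these items. By (∗), both large items of frame $h$ are also offloaded within $[\sigma_h,\sigma_{h+1}]$. Since $\lambda_{h+1}-\lambda_h=2P+G_h+z_h$, inequality (2) gives

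$$v_h\le G_h+z_h+z_{h+1}. \tag{3}$$

For a cycle $\gamma$, put $Z_\gamma=\sum_{h\in\gamma}(z_h+z_{h+1})$. We claim that

$$\sum_{h\in\gamma}(G_h-v_h)\ \ge\ 1-2Z_\gamma. \tag{4}$$

If $Z_\gamma\ge1$, this follows from (3). Suppose that $Z_\gamma<1$. Sizes are integers, so $v_h\le G_h$ throughout the cycle, and it suffices to find one frame with $v_h\ne G_h$. By (2), we also have $\sigma_{h+1}-\lambda_{h+1}<1$ for $h\in\gamma$. Hence no frame of $\gamma$ serves an item of a later round or cycle.

Call a small item *old* if it is emitted in an earlier cycle and served in $\gamma$. No old item is away when the first leading item of $\gamma$ is released. By (∗), old items have total size less than $P=RK$, so there are fewer than $R$ of them. Some round $r$ of $\gamma$ therefore serves no old item. Its frames serve only items from rounds $1,\dots,r$ of $\gamma$.

Suppose that one of these frames has $v_h=G(r)$. Two small items total less than $3K$ and four total more than $4K$, so the frame serves exactly three. If they come from rounds $r_1,r_2,r_3\le r$ and encode the integers $w,w',w''$, then

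$$V\sum_{k=1}^3(r-r_k)+w+w'+w''=V.$$

This forces $r_1=r_2=r_3=r$ and $w+w'+w''=V$. If it happened in all $n$ frames of the round, we would have a solution of the 3-Partition instance. This proves (4).

Summing (4) over all cycles gives $\sum_{h\le H}(G_h-v_h)\ge C-4Z$, where $\sum_{h\le H}G_h$ is the total size of all small items. A small item that is offloaded by time $\tau_{H+1}$ but served in no frame is transferred within $[\lambda_1,\sigma_1]$ or $[\sigma_{H+1}+P,\tau_{H+1}]$. By (2), these intervals have total length at most $Z$.

Thus small items of total size at least $C-5Z$ are not away at time $\tau_{H+1}$. By (∗), $C-5Z<P$. Since $C\ge2P$, we get $Z>C/10$.

Finally, $G_h\le P$ gives $U\le6PH+3P\le AC$. As $C^\delta\ge10A$, we obtain $U^{1-\delta}\le AC^{1-\delta}\le C/10<Z$. This gives case 2. ∎

The construction also yields an unconditional example. If transfers may be interrupted, the small items of a round fill its $n$ gaps exactly, whatever the $w_i$ are. For a negative instance, both relaxations of [1] therefore have a stall-free solution with memory $M$, while Problem 1 requires more than $(1+\alpha-\varepsilon)M$.

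### 4.2 Rounding Algorithm

The matching algorithm solves the fractional relaxation of [1], which we write as a linear program. Whereas the GREEDY heuristic of [1] rounds the last, partially offloaded activation up, we round it down.

**Theorem 2.** *Given a chain, a bandwidth $B$ and a deadline $T\ge U$, let $M^*$ be the least memory of a schedule with makespan at most $T$. A two-phase schedule with makespan at most $T$ and memory at most $M^*+x_{\max}$ can be computed in polynomial time.*

*Proof.* Minimize $M\ge M_{\min}$ over all placements of the operations in $[0,T]$, in their prescribed order, and all functions $g:[0,T]\to\mathbb R_{\ge0}$ such that

- (a) $|g(t)-g(t')|\le B|t-t'|$ for all $t,t'$;
- (b) $g(t)\le X_i$ whenever $t\le r_i$ or $t\ge s_{B_i}$, for $0\le i\le L$;
- (c) $g(t)\ge m_o-M$ for all $t\in[s_o,e_o]$ and all $o$.

The points $0,s_o,e_o,T$ come in a fixed order, and linear interpolation between them preserves (a)–(c). So this is a linear program in $M$, the start times, and the values of $g$ at these points. Every schedule gives a feasible solution, with $g(t)$ equal to the amount sent to the CPU by time $t$ minus the amount brought back. Hence the optimum satisfies $M\le M^*$.

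Take an optimal solution and select each $x_i$, $i\le L$, with $|x_i|>0$ and $X_{i+1}\le\max g$. Since $g(0)=g(T)=0$, there are a first time $t_i^-$ and a last time $t_i^+$ at which $g=X_{i+1}$. Offload $x_i$ during $[t_i^--|x_i|/B,\ t_i^-]$ and prefetch it during $[t_i^+,\ t_i^++|x_i|/B]$.

The time $r_i$ precedes $t_i^-$, and so does $t_j^-$ for each selected $j<i$. At all these times $g\le X_i$. By (a), they precede $t_i^-$ by at least $|x_i|/B$. Thus the offloads respect release times and do not overlap. The argument for prefetches is symmetric. A time at which $g$ is maximal separates the offloads from the prefetches.

Consider a time $t$ during an operation $o$ of layer $i$. Let $k\le i$ be the largest index with $X_k\le g(t)$. All activations of positive size and index less than $k$ are away at $t$, so the memory used is at most $m_o-X_k$. If $k=i$, this is at most $M_{\min}\le M$. Otherwise $X_k>g(t)-x_{\max}$, and (c) gives $m_o-X_k<M+x_{\max}$. ∎

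On α-bounded chains, $x_{\max}\le\alpha M^*$. Combining this with Theorem 1 for $T=U$ gives the threshold.

**Corollary 1.** *For each rational $\alpha\in(0,1]$, the least memory needed to meet a deadline on an α-bounded chain can be approximated within $1+\alpha$ in polynomial time. No smaller constant is possible unless P = NP. In particular, the threshold is 2 for arbitrary chains and 3/2 for chains with $|y_i|=|x_i|$.*

## 5 Extra Bandwidth

We now keep the memory limit exact and consider only stall-free schedules, so the times of all operations are fixed. Let $\kappa$ be the number of dyadic ranges $[2^a,2^{a+1})$, $a\in\mathbb Z$, that contain the size of some activation.

### 5.1 Complexity

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$. Given a chain with $\kappa=2$ and a number $M$, encoded in binary, it is NP-hard to distinguish the following cases.*

1. *There is a stall-free two-phase schedule with memory $M$ and bandwidth 1.*
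2. *There is no stall-free schedule, two-phase or not, with memory $M$ and bandwidth $2-\varepsilon$.*

*Proof.* We reduce from Partition [13]: given positive integers $w_1,\dots,w_n$ of sum $2V$, is there a set $J$ with $w(J):=\sum_{j\in J}w_j=V$?

**Construction.** Group $j$, for $1\le j\le n$, has three *main* items $a_j,b_j,c_j$, with *weights*

$$6Vj,\qquad 6Vj+w_j,\qquad 6Vj+2w_j.$$

Let $\beta=\varepsilon/6$, and let $\eta$ be $\beta$ divided by twice the sum of all weights. A main item of weight $\omega$ has size $1+\eta\omega$. Thus any $k$ main items have total size in $[k,k+\beta)$. There are also $4n$ *separators* of size $\beta$, so $\kappa=2$. Let $M$ be the total size of all items.

We need one more block. $\mathrm{Test}(D,D')$ is a block $\mathrm{Wait}(0,0)$ with $\mathrm{ex}^F=M+D-X$ and $\mathrm{ex}^B=M+D'-X$, where $X$ is the total size emitted before it. By (1), earlier items of total size at least $D$ must be away at its forward operation, and at least $D'$ at its backward operation. All other operations satisfy (1) automatically.

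The chain has $4n$ stages. Stage $k$ has two bits $f_k,f'_k$, given by the following table.

| Stage $k$ | Main item | $f_k$ | $f'_k$ |
|---|---|---|---|
| $3j-2$ | $a_j$ | 0 | 1 |
| $3j-1$ | $b_j$ | 1 | 0 |
| $3j$ | $c_j$ | 0 | 1 |
| $3n+1,\dots,4n$ | none | 1 | 0 |

The stage emits its main item, if any, and continues with

$$\mathrm{Wait}\big((1+\beta)f_k,(1+\beta)f'_k\big),\quad \mathrm{Emit}(\beta),\quad \mathrm{Wait}(\beta,\beta),\quad \mathrm{Test}(D_k,D'_k).$$

We call an operation of duration $1+\beta$ a *slot*. Put $\varphi_k=\sum_{l\le k}f_l$, $\varphi'_k=\sum_{l\le k}f'_l$ and $\Omega=6V\sum_{j=1}^n j$. The thresholds are

$$D_k=k\beta+\varphi_k,\qquad D'_k=k\beta+\varphi'_k,$$

except that $D_{3n}$ is increased by $\eta(\Omega+V)$ and $D_{4n}$ by $\eta(2\Omega+3V)$. Note that $\varphi_{3n}=n$ and $\varphi_{4n}=\varphi'_{4n}=2n$.

**From a partition to a schedule.** Suppose that $w(J)=V$. Select all $a_j$, the $b_j$ with $j\in J$, and the $c_j$ with $j\notin J$. Offload and prefetch each separator during its $\mathrm{Wait}(\beta,\beta)$ block.

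In the forward slot of stage $3j-1$, offload $b_j$ if $j\in J$, and $a_j$ otherwise. Offload the other $n$ selected items in the last $n$ forward slots. Prefetch $a_j$ in the backward slot of stage $3j-2$, and the other selected item of group $j$ in that of stage $3j$.

Each test finds the required numbers of separators and main items away. The first $n$ offloaded main items have weight $\Omega+V$, and all $2n$ have weight $2\Omega+3V$. So case 1 holds.

**From a schedule to a partition.** Take any stall-free schedule with memory $M$ and bandwidth $2-\varepsilon$. Let $t_k$ be the time of the forward operation of test $k$, with $t_0=0$. We prove by induction:

(∗∗) *Exactly $\varphi_k$ offloads of main items are complete at $t_k$. These items and the first $k$ separators are all away at $t_k$.*

For $k\ge2$, separator $k-1$ is released at $t_{k-1}-\beta$ and is offloaded by $t_{k-1}$. A main offload ending in $(t_{k-1},t_k]$ must follow that transfer, so it lies in $[t_{k-1}-\beta,t_k]$. This inclusion is trivial for $k=1$. The interval has length $2\beta$ if $f_k=0$, and $1+3\beta$ if $f_k=1$. Since

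$$(2-\varepsilon)\,2\beta<1\qquad\text{and}\qquad(2-\varepsilon)(1+3\beta)<2,$$

it contains at most $f_k$ main offloads. So at most $\varphi_k$ are complete at $t_k$. If fewer than $\varphi_k$ main items or fewer than $k$ separators were away, the total size away would be less than $k\beta+\varphi_k\le D_k$. This proves (∗∗).

Let $S$ be the set of $2n$ main items away at $t_{4n}$. The same induction applies in reversed time. It shows that exactly $\varphi'_k$ main prefetches start at or after the backward operation of test $k$, and that the corresponding items are away during this operation. By rule (A), they come from stages at most $k$. Both operations of the last test occur at $t_{4n}$, so the case $k=4n$ shows that all these items lie in $S$. Therefore

$$S\text{ contains at least }\varphi'_k\text{ items from stages }1,\dots,k. \tag{5}$$

In particular, $S$ has at least $2j$ items in groups $1,\dots,j$. The sum of the group indices in $S$ is thus at most $2\sum_j j$, with equality only if $S$ has two items in every group. The terms $w_j$ and $2w_j$ in all the weights add up to $6V$. Without equality, $S$ would have weight at most $2\Omega-6V+6V$, and test $4n$ would fail.

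So $S$ has two items in every group, and (5) for $k=3j-2$ gives $a_j\in S$. Let $J=\{j:b_j\in S\}$. Test $4n$ now reads

$$w(J)+2\big(2V-w(J)\big)\ge3V,$$

that is, $w(J)\le V$.

By (∗∗), for $j\le n$ the $j$-th offloaded main item lies in $S$ and comes from a stage at most $3j-1$. If for some $j$ it came from a group before $j$, these $n$ items would have weight at most $\Omega-6V+6V$, and test $3n$ would fail. So the $j$-th item is $a_j$ or $b_j$, and the total weight is at most $\Omega+w(J)$. Test $3n$ gives $w(J)\ge V$, and $J$ is a solution. ∎

### 5.2 Structure of Solutions at Double Speed

We first study one transfer direction. A *one-way instance* has jobs with sizes $p_j>0$ and release times $r_j\ge0$ that are nondecreasing in $j$. It also has finitely many *demands* $(d,q)$. A schedule processes a subset of the jobs, one at a time and without interruption. It *meets* $(d,q)$ if the jobs complete by time $d$ have total size at least $q$. We write $p(S)$ for the total size of a set $S$.

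**Algorithm 1** (for a job set $S$ and a speed $v$). Let $Q(t)$ be the total size completed by time $t$. A demand $(d,q)$ is *open* at $t$ if $q>Q(t)$. Job $j$ is *safe* at $t$ if every open demand has $d\ge t+p_j/v$. Whenever the link is free:

1. Start any released, unprocessed, safe job of $S$.
2. If there is none, wait for the next release, or stop if no release remains.

**Lemma 1.** *Partition the jobs into classes such that sizes within a class differ by a factor at most $\rho\ge1$. Suppose that a reference schedule at speed $B$ processes a set $S^*$, meets all demands, and ends by time $\theta$. Let $S$ consist of the shortest prefix of each class $c$, in index order, whose total size is at least $p(S^*\cap c)$. Then Algorithm 1 at speed $2\rho B$ processes all of $S$, meets all demands, and ends by $\theta$.*

*Proof.* Scale so that $B=1$. Call a time *quiet* if it lies in no interval $[\text{start},\text{end})$ of a job run by the algorithm. Negative times are quiet. Waiting never makes a job safe, so at a quiet time no released, unprocessed job of $S$ is safe. We show that every quiet time $t$ has the following property.

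(P) *If the reference starts job $j$ at or before $t$, then all jobs of $S$ in the class of $j$ with index at most $j$ are complete at $t$.*

Property (P) implies that, in each class $c$, the algorithm has completed at least the total size that the reference has started. Indeed, let $j$ be the largest index that the reference has started in $c$. Since $S\cap c$ is a prefix, the algorithm has completed either all of $c$ up to $j$, or all of $S\cap c$.

Suppose that (P) fails. There is a first quiet time $t$ where it does, since a failure can begin only at a completion of the algorithm or at a start of the reference. Let $t_0\le t$ be minimal such that $[t_0,t)$ contains no quiet time. Let $W$ be the total size that the reference starts strictly before $t_0$. Times just before $t_0$ are quiet and satisfy (P), so

$$Q(t)\ge W+2(t-t_0).$$

Let $j$ witness the failure, and let $j'\le j$ be an unprocessed job of $S$ in its class. The reference starts $j$ at a time $t_1\in[t_0,t]$, so $j'$ is released by $t$.

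Consider a demand $(d,q)$ open at $t$. The reference meets it, so it processes jobs of total size more than $2(t-t_0)$ entirely within $[t_0,d]$. This gives $d>2t-t_0$. The jobs that it starts in $[t_0,t_1)$ total at most $t-t_0$, so it must also complete $j$ by time $d$. This gives $d\ge t_0+p_j$. Averaging the two bounds,

$$d>t+\frac{p_j}{2}\ge t+\frac{p_{j'}}{2\rho}.$$

Hence $j'$ is safe at $t$, a contradiction. This proves (P).

A demand whose date is quiet is met by (P). Any other demand has its date in $[\text{start},\text{end})$ for some job. That job was safe when it started, so the demand was already met.

No index in $S\cap c$ exceeds the largest index in $S^*\cap c$. So (P), applied at a sufficiently late time, shows that all of $S$ is processed.

Finally, suppose that $S\neq\emptyset$, and let $[t_0,t)$ be the last maximal busy interval of the algorithm. Let $W_c$ be the total size in class $c$ that the reference starts at or after $t_0$. If $W_c=0$, then $S\cap c$ is complete at $t_0$ by (P). Otherwise, the size remaining in $S\cap c$ at $t_0$ is at most

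$$W_c+p(S\cap c)-p(S^*\cap c)\ \le\ W_c+\max_{j\in c}p_j\ \le\ (1+\rho)W_c.$$

Some $W_c$ is positive, so $\sum_cW_c\le\theta-t_0$. Thus $2\rho(t-t_0)\le(1+\rho)(\theta-t_0)$, and $t\le\theta$. ∎

### 5.3 Approximation Algorithm

The set $S$ of Lemma 1 depends only on $S^*$, the sizes and the classes. The same set can therefore serve both directions.

**Theorem 4.** *Let $\varepsilon\in(0,1)$. Suppose that a chain has a stall-free two-phase schedule with memory $M$ and bandwidth $B$. Then one with memory $M$ and bandwidth $(2+\varepsilon)B$ can be found in time $(L+2)^{O(\kappa/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* The jobs are the activations $x_j$, $j\le L$, of positive size. Cut each dyadic range into $\lceil2/\varepsilon\rceil$ equal parts. This gives at most $\kappa\lceil2/\varepsilon\rceil$ classes, with $\rho=1+\varepsilon/2$.

The algorithm tries every set $S$ made of one prefix per class, and every index $\ell\le L$. It sets $q_o=m_o-M$, and $q'_o=q_o$ except that $q'_{F_\ell}=q_{F_\ell}+|x_\ell|$. It then runs Algorithm 1 on $S$, at speed $(2+\varepsilon)B$, for two one-way instances:

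- the *forward* instance, with release times $r_j$ and demands $(s_o,q_o)$;
- the *backward* instance, with release times $U-s_{B_j}$ and demands $(U-e_o,q'_o)$.

The first run gives the offloads. The second, mirrored by $t\mapsto U-t$, gives the prefetches. The algorithm returns any valid two-phase schedule that it obtains. We show that some trial succeeds.

In the assumed schedule, an activation $x_j$ whose prefetch starts before $e_{F_j}$ never contributes to (1), so we may cancel its transfers. Let $S^*$ be the remaining offloaded set. If it is empty, the trial $S=\emptyset$ succeeds. Otherwise, let $\ell$ be its largest index, and let $\theta$ be a time separating its offloads from its prefetches.

By (1) at the times $s_o$, its offloads meet the forward demands. By (1) at the times $e_o$, its mirrored prefetches meet the backward demands. The additional term for $F_\ell$ is supplied by $x_\ell$, which (1) does not count for that operation and whose prefetch starts at or after $e_{F_\ell}$.

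Take the set $S$ of Lemma 1. Its indices are at most $\ell$. Both runs process all of $S$ and meet their demands. The resulting offloads end by $\theta$, and the prefetches start at or after $\theta$. Rules (A)–(C) therefore hold. It remains to check (1) at a time $t$ during an operation $o$ of layer $i$.

Suppose that $t\le\theta$. The activations offloaded by $s_o$ have total size at least $q_o$ and are away at $t$. They all have index less than $i$. For $o=F_i$, this holds because later activations are released at or after $s_o$. For $o=B_i$, an activation of $S$ with index at least $i$ would have a prefetch starting at or after $\theta$ and ending by $s_o\le\theta$, which is impossible.

Suppose that $t>\theta$. The activations whose prefetch starts at or after $e_o$ have total size at least $q'_o$ and are away at $t$. For $o=B_i$, they have index less than $i$ by rule (A). For $o=F_i$, we have $r_\ell<\theta<e_o=r_{i+1}$, so $\ell\le i$. The only one that (1) might not count is then $x_\ell$, when $\ell=i$, and the definition of $q'_o$ compensates for it. ∎

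**Corollary 2.** *Fix $\kappa_0\ge2$. On chains with $\kappa\le\kappa_0$, a stall-free two-phase schedule can be matched in polynomial time, with the same memory, using any constant bandwidth factor above 2. No constant factor below 2 is possible unless P = NP.*

## 6 Conclusions

We have determined how far offloading algorithms for the model of [1] can be improved in terms of memory. One additional largest activation suffices to match any schedule. No smaller constant fraction of it suffices in polynomial time, unless P = NP. The proof shows where the difficulty comes from: uninterruptible transfers waste small amounts of link time, and the data left behind accumulates on the GPU.

For bandwidth, we proved a lower bound of 2 against all schedules. Our matching algorithm is polynomial only for bounded $\kappa$ and competes only with two-phase schedules. We do not know whether either restriction can be removed. The bandwidth reduction also uses temporary memory and binary-encoded sizes, and it remains open whether the same bound holds with polynomially bounded integers.
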